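# THE POLYNOMIAL COST OF CONDITIONING WITH SUMS OF SQUARES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mixtures of fully factorized distributions need exponentially many components, in the width $N$, to approximate the weight posterior of a shallow Bayesian neural network accurately. We determine how far this cost falls when a positive semidefinite matrix replaces the mixing weights, so that components can cancel. We consider networks of any fixed depth with a Gaussian prior, fixed data, a Lipschitz activation and a continuous nonnegative likelihood energy of at most quadratic growth. With $N^\alpha$ components and noninteger $\alpha>0$, the best KL to the posterior converges to $\delta_{\lfloor\alpha\rfloor}$, the value of a width-free sum-of-squares problem. These values tend to zero. Every fixed tolerance therefore has polynomial cost, and outside a countable set of tolerances the least count is $N^{k+o(1)}$ for an integer $k$. For nondegenerate likelihoods, no single polynomial serves all tolerances. In ReLU regression with Gaussian noise and a nonzero input, the exponent at tolerance $\epsilon$ is $\Theta(\log(1/\epsilon))$ with one hidden layer and $\Theta(\epsilon^{-2/3})$ with two or more.

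## 1 INTRODUCTION

Mean-field approximations to wide Bayesian neural networks can ignore the data (Coker et al., 2022). Mixing several products is the classical way to add dependence (Jaakkola & Jordan, 1998), and Anonymous (2026) measures its cost for one hidden layer. For a smooth convex likelihood energy, $L$ products over individual weights need $\log L=\Theta(\sqrt N)$ to approach a strictly better product over whole neurons. They need $\log L=\Theta(N)$ to bring the posterior KL below the gap $\Delta$ that this product leaves. In regression, a conditional readout avoids the gap by giving up product components (Hron et al., 2022). We ask how much of the cost comes from the product components and how much from combining them with nonnegative weights.

Positive semidefinite (PSD) models separate these two restrictions (Marteau-Ferey et al., 2020; Rudi & Ciliberto, 2021). Their densities are sums of squares of linear combinations of components. With product components, they contain ordinary mixtures and retain exact normalization and marginalization. Squaring can shorten exact representations of specially constructed distributions (Glasser et al., 2019; Loconte et al., 2024; 2025), and squared expansions are already used for variational inference (Cai et al., 2024; Cong et al., 2026). These results do not give the size needed to approximate a neural posterior.

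Take the opening example of Anonymous (2026): a bias-free ReLU network $F_N(h)=N^{-1/2}\sum_i a_i(b_ih)_+$, labels $\pm1$ at inputs $\pm1$, and noise variance $1/2$. Every ordinary mixture with $e^{o(N)}$ components has limiting posterior KL at least $\Delta=1-\log2$, even with whole-neuron factors. Now multiply the prior by

$$\frac15\Big(2+N^{-1/2}\sum_{i=1}^N a_ib_i\Big)^2. \tag{1}$$

This is one square of a sum of $N+1$ products over individual weights. Its limiting posterior KL is strictly below $1-\log 2$ (Appendix B.3).

We find the exact extent of this improvement at every fixed depth. As a function of $\log L/\log N$, the best limiting KL is a staircase that can drop only at integers. Its heights tend to zero, so each fixed tolerance has polynomial cost. For nondegenerate likelihoods they never reach zero, so vanishing error has superpolynomial cost. In ReLU regression, a second hidden layer changes their decay from exponential to $k^{-3/2}$.

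The lower bound concerns PSD rank. Its closest precedent is Lee et al. (2015), who relate PSD rank to sum-of-squares degree for pattern matrices, with upper and lower exponents that differ by roughly a factor of two. We borrow their idea of replacing a low-entropy matrix function by a low-degree square. Smoothing the matrix function first is also central to recent exponential bounds for semidefinite relaxations (Kothari & Lin, 2026; arXiv:2612.35578). Our exponents match because the network output splits into approximately independent oscillator modes, and exciting each mode requires a specific power of $N$ in rank.

## 2 PSD MIXTURES AND THE GRADED KERNEL

The network has $\ell\ge1$ hidden layers of width $N$. At an input $h\in\mathbb R^d$, its preactivations are

$$z_i^1(h)=b_i^Th,\qquad z_i^{m+1}(h)=N^{-1/2}\sum_{j=1}^N W_{ij}^{m+1}\varphi(z_j^m(h)),\quad 1\le m\le\ell .$$

Layer $\ell+1$ has one unit, with weights $a_j=W^{\ell+1}_{1j}$ and output $F_N=z_1^{\ell+1}$. Under the prior $U_N$, the scalar weights $\theta_e$ are independent standard Gaussians. The activation $\varphi$ is globally Lipschitz. A constant input coordinate supplies a first-layer bias; later layers have none.

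The depth, the input dimension and the observed inputs $H=(h_1,\dots,h_s)$ are fixed. The energy $V:\mathbb R^s\to[0,\infty)$ is continuous and satisfies $V(f)\le c(1+\|f\|^2)$. It need not be convex. The posterior is $P_N=Z_N^{-1}e^{-V(F_N(H))}U_N$, and

$$D_{\rm KL}(Q\|P_N)=D_{\rm KL}(Q\|U_N)+\mathbb E_QV(F_N(H))+\log Z_N. \tag{2}$$

The family $\mathcal P_{N,L}$ of *PSD mixtures* consists of the probability distributions

$$\frac{dQ}{dU_N}=\sum_{j,j'=1}^L M_{jj'}f_j\overline{f_{j'}},\qquad M\succeq0,\qquad f_j(\theta)=\prod_e f_{je}(\theta_e). \tag{3}$$

The factors are arbitrary square-integrable real or complex functions. Diagonal $M$ gives the ordinary scalar-factorized mixtures that have a density, and rank-one $M$ gives squared mixtures. Integrating out any set of weights requires only one-dimensional integrals in each of the $L^2$ terms. As in Anonymous (2026), the cost is the component count $L$. We make no claim about optimization time or numerical conditioning.

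**Grading the prior kernel.** We insert a parameter $t\in[0,1]$ into the usual kernel recursion (Lee et al., 2018). Start from $\Lambda^1_t(h,g)=h^Tg$. Let $(u,u')$ be centered Gaussian with variances $\Lambda_1^m(h,h)$ and $\Lambda_1^m(g,g)$ and covariance $\Lambda_t^m(h,g)$. Set

$$\Lambda_t^{m+1}(h,g)=(1-t)\,\mathbb E\varphi(u)\,\mathbb E\varphi(u')+t\,\mathbb E[\varphi(u)\varphi(u')],\qquad \Lambda_t^{\ell+1}=\sum_{v\ge0}t^vK^{(v)}. \tag{4}$$

One can read $t$ as the probability that a hidden neuron keeps its incoming weights in a partly redrawn copy of the network. Lemma 6 shows that (4) is well defined and that the $K^{(v)}$ are PSD kernels summing to the prior kernel $K$. The first term is $K^{(0)}(h,g)=\psi(h)\psi(g)$, where $\psi$ is the limiting mean activation in the last hidden layer. With one hidden layer, the only other term is $K^{(1)}=K-K^{(0)}$.

Put $B_0=\psi_H$. For $v\ge1$, write $K^{(v)}_{HH}=B_vB_v^T$ with $B_v$ of full column rank. With independent standard Gaussian vectors $Y_v$, where $Y_0$ is scalar, the limiting output and posterior density are

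$$\Gamma=\sum_{v\ge0}B_vY_v,\qquad p=Z^{-1}e^{-V(\Gamma)},\qquad Z=\mathbb Ee^{-V(\Gamma)}.$$

Give each coordinate of $Y_v$ the *order* $v$. The order of a monomial is the sum of the orders of its factors, and the order of a polynomial is the largest order among its monomials. Let $\mathcal C_k$ contain the finite sums $q$ of squares of real polynomials of order at most $k$, normalized by $\mathbb Eq=1$. Define

$$\delta_k=\inf_{q\in\mathcal C_k}\mathbb E\Big[q\log\frac qp\Big]. \tag{5}$$

The competitors involve only $Y_0,\dots,Y_k$, and the width does not appear.

## 3 INTEGER SCALES OF REPRESENTED DEPENDENCE

Let $x_1$ collect the weights in odd-numbered layers and $x_2$ those in even-numbered layers. A nonnegative function has *PSD rank at most $L$* if it equals $\operatorname{tr}\{S_1(x_1)S_2(x_2)\}$ for measurable $L\times L$ matrices $S_1,S_2\succeq0$. Every density (3) has this property (Appendix C.3).

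**Theorem 1 (Limit at polynomial size).** *Under the assumptions of Section 2, fix an integer $k\ge0$.*

*(a) For each $\epsilon>0$ there are $C_\epsilon<\infty$ and $Q_N\in\mathcal P_{N,L_N}$ with $L_N\le C_\epsilon N^k$ and $\limsup_N D_{\rm KL}(Q_N\|P_N)\le\delta_k+\epsilon$.*

*(b) If $dQ_N/dU_N$ has PSD rank at most $N^{k+1-c}$ for a fixed $c>0$, then $\liminf_N D_{\rm KL}(Q_N\|P_N)\ge\delta_k$.*

*In particular, if $N^k\ll L_N\le N^{k+1-c}$, then*

$$\inf_{Q\in\mathcal P_{N,L_N}}D_{\rm KL}(Q\|P_N)\longrightarrow\delta_k .$$

Part (b) also covers components with arbitrary dependence inside each layer, so that extra freedom does not change the limit. For odd $\varphi$ we have $\psi=0$, and $q=1$ minimizes (5) at $k=0$. In that case $N^{1-c}$ components do not improve on the prior in the limit.

**How cancellation represents dependence.** The output is approximately a linear combination of sums indexed by trees of neurons. A sum over a leaf of such a tree is a linear function of the weights, which is a limit of differences of two products. Each other neuron index costs a factor $N$. The trees with $v$ such indices contribute $K^{(v)}$ to the kernel. A polynomial of order $k$ therefore needs $O(N^k)$ products (Appendix B).

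**Why fewer components fail.** After a vanishing amount of noise, a density with bounded prior KL and polynomial PSD rank $L$ has an approximate square root of polylogarithmic degree. On such functions, tree sums act like independent harmonic oscillators. Removing excitations of total order $v$ leaves a function of norm at most $\sqrt{L/N^v}$, up to logarithms. Excitations of order above $k$ must vanish, which leaves the sums of squares in (5) (Appendix C).

Let $L_{\min}(N,\epsilon)$ be the least $L$ for which some $Q\in\mathcal P_{N,L}$ has $D_{\rm KL}(Q\|P_N)\le\epsilon$. Call the likelihood *nondegenerate* if $V(\Gamma)$ is not almost surely a function of $Y_0$ alone.

**Theorem 2 (Exact exponent of the component count).** *Under the assumptions of Section 2, $\delta_k$ is nonincreasing and tends to zero. For fixed $\epsilon>0$ put $k(\epsilon)=\min\{k:\delta_k<\epsilon\}$. Then $L_{\min}(N,\epsilon)=O(N^{k(\epsilon)})$. If $\epsilon\notin\{\delta_0,\delta_1,\dots\}$, then*

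$$\frac{\log L_{\min}(N,\epsilon)}{\log N}\longrightarrow k(\epsilon).$$

*For a nondegenerate likelihood every $\delta_k$ is positive, and the best posterior KL in $\mathcal P_{N,L_N}$ tends to zero if and only if $\log L_N/\log N\to\infty$.*

For ordinary mixtures, whole-neuron factors leave the exponential order of the posterior count unchanged. With cancellation they remove the dependence on width.

**Proposition 3 (Whole-neuron components).** *Let $\ell=1$, and allow each $f_j$ in (3) to be a product of functions of the neurons $(a_i,b_i)$. For each $\epsilon>0$, a number of components independent of $N$ gives posterior KL at most $\epsilon$ at all sufficiently large widths.*

## 4 DEPTH AND THE PRICE OF ACCURACY

A shallow network has no modes above order one, so a larger exponent only raises the degree of the available polynomials. A deep network can have modes of arbitrarily large order. Those above $k$ keep their prior distribution under every $q\in\mathcal C_k$, and for ReLU their variance determines the error.

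**Theorem 4 (Regression exponents).** *Let $V(f)=\frac12(f-y)^T\Sigma^{-1}(f-y)$ with $\Sigma\succ0$.*

*(a) If $\ell=1$ and $K^{(1)}_{HH}\ne0$, then $\delta_k=e^{-\Theta(k)}$ as $k\to\infty$. Hence $k(\epsilon)=\Theta(\log(1/\epsilon))$ as $\epsilon\downarrow0$.*

*(b) If $\ell\ge2$, $\varphi$ is ReLU and some observed input is nonzero, then $\delta_k=\Theta(k^{-3/2})$. Hence $k(\epsilon)=\Theta(\epsilon^{-2/3})$.*

The constants depend on the model and data, and the width limit is taken before $\epsilon\downarrow0$. The proof of (b) reads the kernel recursion as a branching process, as in Liang & Tran-Bach (2022). The power $3/2$ comes from the endpoint singularity of the ReLU kernel, which also governs its spectrum (Bietti & Bach, 2021). That spectrum has the same decay at every depth, whereas the component exponent distinguishes one hidden layer from two.

Table 1: **Component counts in ReLU regression with a nonzero input.** The tolerance $\epsilon$ is small, fixed and different from every $\delta_k$. The first row is due to Anonymous (2026).

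| Mixing | Factors | Hidden layers | Least count |
|---|---|---|---|
| Nonnegative | Scalar or whole-neuron | 1 | $e^{\Theta(N)}$ |
| PSD | Whole-neuron | 1 | $O(1)$ |
| PSD | Scalar | 1 | $N^{k+o(1)}$, $k=\Theta(\log(1/\epsilon))$ |
| PSD | Scalar | $\ge2$ | $N^{k+o(1)}$, $k=\Theta(\epsilon^{-2/3})$ |

## 5 CONCLUSION

The exponential cost of conditioning a wide network depends on nonnegative mixing. With a PSD mixing matrix, the same product components reach any fixed accuracy at polynomial size, and a graded kernel determines the exponent. For nondegenerate likelihoods that exponent is unbounded as the tolerance shrinks. We leave open the transition near $L=N^k$, the exact exponent for a single square, and signed mixtures that are nonnegative without being sums of squares.

## SUPPORTING MATERIAL

| Result | Proof |
|---|---|
| Tree modes and the graded kernel | Appendix A |
| Theorem 1(a), Proposition 3 and the opening example | Appendix B |
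| Theorem 1(b) | Appendix C |
| Theorems 2 and 4 | Appendix D |

Unmarked expectations and $L^2$ norms refer to the Gaussian measure in context, and $\chi_\alpha$ denotes the orthonormal Hermite polynomial with multi-index $\alpha$. We use three standard Gaussian facts (Gross, 1975; Janson, 1997):

- Polynomials are dense in $L^r$ for $r<\infty$.
- A polynomial $u$ of degree $n$ satisfies $\|u\|_r\le(r-1)^{n/2}\|u\|$ for $r\ge2$ (hypercontractivity).
- $\mathbb E[u^2\log(u^2/\|u\|^2)]\le2\|\nabla u\|^2$ (the log-Sobolev inequality).

Conditional Gaussianity and Jensen's inequality give $\mathbb E(z_i^{m+1})^{2r}\le(2r-1)!!\,\mathbb E\varphi(z_1^m)^{2r}$. Every prior moment of $F_N(H)$ is therefore bounded in $N$.

For nonzero $q\ge0$ put $\bar q=q/\mathbb Eq$. We call $\mathbb E[\bar q\log\bar q+\bar qV]$ the *objective* of $q$, both at fixed width and in the limit. It is continuous in $q\in L^2$, because $V$ is square-integrable and $|x\log x|\le1+x^2$.

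## A TREE MODES AND THEIR LADDER RELATIONS

Hermite expansions of compositional kernels (Daniely et al., 2016) and the asymptotic independence of tree polynomials (Jones & Pesenti, 2024) are established ideas. We need an operator version that holds on all low-degree functions. It parallels the approximately bosonic behavior of highly entangled particle pairs (Law, 2005).

### A.1 COEFFICIENT MATRICES

Let $\partial_e$ differentiate in $\theta_e$. Its adjoint is $\partial_e^*=\theta_e-\partial_e$, and $[\partial_e,\partial_{e'}^*]=\mathbf 1_{e=e'}$. For an ordered tuple $I$ of weights, let $\partial_I$ be the product of the derivatives. If $u$ is a possibly vector-valued polynomial of degree at most $n$, its Hermite expansion gives

$$\sum_{|I|=r}\|\partial_Iu\|^2\le n^r\|u\|^2. \tag{6}$$

Let $\Omega$ be a matrix indexed by tuples of lengths $r$ and $r'$. Pairing with a polynomial of degree at most $n+r$ and applying (6) twice gives

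$$\Big\|\sum_{I,J}\Omega_{IJ}\,\partial_I^*\partial_Ju\Big\|\le\|\Omega\|_{\rm op}(n+r)^{(r+r')/2}\|u\|. \tag{7}$$

Define *types* and their orders recursively. The set $\mathcal T_1=\{1,\dots,d\}$ has all orders zero. The set $\mathcal T_{m+1}$ consists of the finitely supported multi-indices $\alpha$ on $\mathcal T_m$, with

$$v(0)=0,\qquad v(\alpha)=1+\sum_\tau\alpha_\tau v(\tau)\quad(\alpha\ne0).$$

To each unit and type attach the homogeneous polynomial

$$R^1_{i,\tau}=b_{i\tau},\qquad R^{m+1}_{i,\alpha}=(N\alpha!)^{-1/2}\sum_jW^{m+1}_{ij}\prod_\tau(R^m_{j,\tau})^{\alpha_\tau}.$$

Its *lowering operator* is $D^m_{i,\tau}=R^m_{i,\tau}(\partial)$, and its *mode* is $X^m_{i,\tau}=(D^m_{i,\tau})^*1$. We drop the layer and unit when they are fixed.

Unrolling the recursion writes $R_\tau$ as $\kappa_\tau N^{-n_\tau/2}$ times a sum, over $n_\tau$ unrestricted neuron indices, of a product of weights. The constant $\kappa_\tau$ does not depend on $N$. Call the summed indices *vertices* and the weight factors *edges*. Any two edges are connected through vertices. Every vertex has exactly one outgoing edge, and $v(\tau)$ vertices also have an incoming edge.

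The coefficient tensor of $R_\tau$ has one slot per edge. Split the edges into two sets and view the tensor as a matrix $\Omega$. Suppose $w$ vertices touch both sets, $n_1$ touch only the first and $n_2$ only the second. Apart from zero rows and columns, $\Omega$ is block diagonal with $N^w$ constant blocks of size $N^{n_1}\times N^{n_2}$. Since $n_\tau=w+n_1+n_2$,

$$\|\Omega\|_{\rm op}=\kappa_\tau N^{-n_\tau/2}N^{(n_1+n_2)/2}=\kappa_\tau N^{-w/2}. \tag{8}$$

If both sets are nonempty, connectedness gives $w\ge1$. For the split into odd and even layers, $w=v(\tau)$, because the incoming and outgoing edges of a vertex lie in consecutive layers.

### A.2 LADDER RELATIONS

Call a sequence of polynomials $u_N$ *moderate* if its degrees and norms are bounded by a power of $\log N$. Its values may lie in finite-dimensional Hilbert spaces that vary with $N$. For moderate sequences, or for scalars, write $u\approx u'$ if $\|u_N-u_N'\|=O(N^{-c})$ for some $c>0$. By (7) and (8), $D_\tau$ and $D^*_\tau$ preserve moderate sequences and respect $\approx$. Inner products of moderate sequences also respect $\approx$.

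**Lemma 5 (Ladder relations).** *Fix a layer and a unit. For types $\sigma,\tau$ and moderate $u$,*

$$X_\tau u\approx(D_\tau+D_\tau^*)u,\qquad[D_\sigma,D_\tau^*]u\approx\mathbf 1_{\sigma=\tau}\,u. \tag{9}$$

*Suppose $u,u'$ are moderate and $D_\tau u\approx D_\tau u'\approx0$ for all $\tau$ in a finite set $T$. Then, for multi-indices $\alpha,\beta$ on $T$,*

$$\chi_\alpha(X)u\approx\frac{(D^*)^\alpha u}{\sqrt{\alpha!}},\qquad\langle\chi_\alpha(X)u,\chi_\beta(X)u'\rangle\approx\mathbf 1_{\alpha=\beta}\langle u,u'\rangle. \tag{10}$$

*Proof.* Multiplication by the Hermite product $\partial_I^*1$ is the operator $\sum_S\partial^*_{I_S}\partial_{I_{S^c}}$, where $S$ runs over subsets of the slots. In $X_\tau$, the empty and full subsets give $D_\tau+D_\tau^*$. Every other subset gives an operator of the form (7) whose matrix has norm $O(N^{-1/2})$. This proves the first relation.

Commuting derivatives past adjoints expands $[D_\sigma,D_\tau^*]$ over nonempty partial matchings between the edges of $\sigma$ and $\tau$. Each matching gives an operator of the form (7). Its matrix is the product of the two coefficient matrices obtained by separating matched from unmatched edges. If any edge is unmatched, one factor has norm $O(N^{-1/2})$ and the other has norm $O(1)$. The complete matchings sum to the scalar $\langle1,[D_\sigma,D_\tau^*]1\rangle=\mathbb E[X_\sigma X_\tau]$. Thus (9) holds in every layer where $\mathbb E[X_\sigma X_\tau]\approx\mathbf 1_{\sigma=\tau}$.

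In such a layer, (9) and the hypothesis on $u$ give $D_\tau(D^*)^\alpha u\approx\alpha_\tau(D^*)^{\alpha-e_\tau}u$. Hence

$$X_\tau(D^*)^\alpha u\approx(D^*)^{\alpha+e_\tau}u+\alpha_\tau(D^*)^{\alpha-e_\tau}u .$$

This is the recurrence for monic Hermite polynomials, which proves the first part of (10). Moving the adjoints across the inner product proves the second.

It remains to prove approximate orthonormality, by induction on the layer. It is exact in layer one. For functions $g_j$ of the first $m$ layers,

$$\Big\|N^{-1/2}\sum_jW^{m+1}_{ij}g_j\Big\|^2=N^{-1}\sum_j\|g_j\|^2. \tag{11}$$

By definition, $X^{m+1}_{i,\alpha}=(N\alpha!)^{-1/2}\sum_jW_{ij}^{m+1}(D^{m*}_j)^\alpha1$. Apply (10) in layer $m$ with $u=u'=1$; by symmetry its errors do not depend on $j$. Then (11) gives

$$X^{m+1}_{i,\alpha}\approx N^{-1/2}\sum_jW^{m+1}_{ij}\chi_\alpha(X^m_j), \tag{12}$$

and the polarized form of (11) gives approximate orthonormality in layer $m+1$. □

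Taking $u=u'=1$ shows that all joint moments of the modes of one unit converge to those of independent standard Gaussians $(\zeta_\tau)$. Expectations of continuous functions of finitely many modes, with polynomial growth, converge as well.

### A.3 EXPANDING THE OUTPUT

**Lemma 6 (Mode expansion).** *For each layer $m$ and input $h$ there is $c^m(h)\in\ell^2(\mathcal T_m)$ such that, along finite sets $T\uparrow\mathcal T_m$,*

$$\lim_T\limsup_N\Big\|z_i^m(h)-\sum_{\tau\in T}c^m_\tau(h)X^m_{i,\tau}\Big\|=0,\qquad\Lambda_t^m(h,g)=\sum_\tau t^{v(\tau)}c^m_\tau(h)c^m_\tau(g).$$

*Proof.* Take $c^1(h)=h$. Given layer $m$, put $z_\infty(h)=\sum_\tau c^m_\tau(h)\zeta_\tau$ and $c^{m+1}_\alpha(h)=\mathbb E[\varphi(z_\infty(h))\chi_\alpha(\zeta)]$. Let $T'\subset\mathcal T_{m+1}$ be finite, and let the finite set $T$ contain the supports of its members. By (11), (12) and moment convergence, the limiting error for $T'$ is at most

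$$\operatorname{Lip}(\varphi)\limsup_N\Big\|z_1^m-\sum_{\tau\in T}c^m_\tau X^m_{1,\tau}\Big\|+\Big\|\varphi\Big(\sum_{\tau\in T}c^m_\tau\zeta_\tau\Big)-\sum_{\alpha\in T'}c_\alpha^{m+1}\chi_\alpha(\zeta)\Big\|.$$

As $T$ increases, this tends to the $\ell^2$ norm of $c^{m+1}$ outside $T'$. The first claim follows.

For the second, couple each $\zeta_\tau$ independently to a standard Gaussian $\zeta'_\tau$ with correlation $t^{v(\tau)}$. The pair $(z_\infty(h),z'_\infty(g))$ has the distribution of $(u,u')$ in (4). Hermite orthogonality gives

$$\mathbb E[\varphi(u)\varphi(u')]=\sum_\alpha t^{\sum_\tau\alpha_\tau v(\tau)}c^{m+1}_\alpha(h)c^{m+1}_\alpha(g).$$

Recursion (4) multiplies every term except $\alpha=0$ by $t$, as the definition of $v(\alpha)$ requires. □

From now on, types and modes refer to the output unit unless a layer is shown. Its only mode of order zero is $X_0=N^{-1/2}\sum_ja_j$. With $c_\tau=(c_\tau(h_l))_{l\le s}$, Lemma 6 gives $K^{(v)}_{HH}=\sum_{v(\tau)=v}c_\tau c_\tau^T$. Writing $B_v^\dagger$ for the pseudoinverse, we can realize the variables of Section 2 as

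$$Y_0=\zeta_0,\qquad Y_v=\sum_{v(\tau)=v}B_v^\dagger c_\tau\zeta_\tau\quad(v\ge1),\qquad\Gamma=\sum_\tau c_\tau\zeta_\tau. \tag{13}$$

Under the prior, $((X_\tau)_\tau,F_N(H))$ converges weakly to $(\zeta,\Gamma)$. In particular, $Z_N\to Z>0$.

## B POLYNOMIAL ATTAINMENT

### B.1 PROOF OF THEOREM 1(a)

Choose $q\in\mathcal C_k$ within $\epsilon/2$ of the infimum (5). Truncate the series (13) inside $q$ to a finite set $T$ of types. The truncations converge to $q$ in $L^2$ and do not increase order. We obtain a sum of squares $q_T(\zeta_T)=\sum_ru_r(\zeta_T)^2$, with each $u_r$ of order at most $k$, whose objective is below $\delta_k+\epsilon-\log Z$.

Define

$$\xi^1_{i,\tau}=b_{i\tau},\qquad\xi^{m+1}_{i,\alpha}=N^{-1/2}\sum_jW^{m+1}_{ij}\chi_\alpha(\xi^m_j).$$

Then $\xi\approx X$ by induction on the layer. Indeed, these polynomials have bounded degree and norm, so hypercontractivity and Hölder's inequality turn $\xi^m\approx X^m$ into $\chi_\alpha(\xi^m)\approx\chi_\alpha(X^m)$. Equations (11) and (12) complete the step. Hence $(\xi_T,F_N(H))\Rightarrow(\zeta_T,\Gamma)$ with all moments bounded. The width-$N$ objective of $q_T(\xi_T)$ therefore converges to the objective of $q_T(\zeta_T)$.

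At fixed $N$, say that a polynomial has *border rank* at most $r$ if it is a coefficientwise limit, at bounded degree, of sums of $r$ products of univariate polynomials. Border rank is subadditive and submultiplicative. A first-layer variable has rank one. The classical identity (see Beylkin & Mohlenkamp, 2002)

$$\sum_jx_j=\lim_{t\to0}\frac1t\Big\{\prod_j(1+tx_j)-1\Big\} \tag{14}$$

shows that $\xi^{m+1}_{i,0}=N^{-1/2}\sum_jW^{m+1}_{ij}$ has border rank at most two.

Suppose each $\xi^m_{j,\tau}$ has border rank $O(N^{v(\tau)})$. For $\alpha\ne0$, each of the $N$ summands in $\xi^{m+1}_{i,\alpha}$ has border rank $O(N^{v(\alpha)-1})$. The bound $O(N^{v(\tau)})$ thus holds in every layer, and each $u_r(\xi_T)$ has border rank $O(N^k)$.

It follows that, at each width, $q_T(\xi_T)$ is an $L^2$ limit of functions (3) with $O(N^k)$ components. Their matrix $M$ has one rank-one block for each $r$. Choose one whose objective is within $1/N$ of that of $q_T(\xi_T)$, and normalize it. Equation (2) completes the proof. □

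### B.2 PROOF OF PROPOSITION 3

Approximate $e^{-V/2}$ in $L^4(\mathcal N(0,K_{HH}))$ by a polynomial $u$, of degree $n$ say. By continuity of the objective and moment convergence, we can arrange that the normalized density $u(F_N(H))^2$ has posterior KL below $\epsilon/2$ for large $N$.

Put $E_l(t)=\prod_i\{1+ta_i\varphi(b_i^Th_l)/\sqrt N\}$. At fixed $N$, $(E_l(t)-1)/t\to F_N(h_l)$ in every $L^r$ with $r<\infty$. Substituting these quotients into $u$ gives a linear combination of the $\binom{n+s}{s}$ whole-neuron products $\prod_lE_l(t)^{\alpha_l}$ with $|\alpha|\le n$. For sufficiently small $t$, its normalized square has posterior KL below $\epsilon$. □

### B.3 THE OPENING EXAMPLE

Put $X=F_N(1)-F_N(-1)=N^{-1/2}\sum_ia_ib_i$ and $X'=F_N(1)+F_N(-1)$. Then $V=\frac12X'^2+\frac12(X-2)^2$, and (1) is normalized at every width. Under the prior, $(X,X')$ converges with all moments to two independent standard Gaussians $(\zeta,\zeta')$. Thus $\log Z=-1-\log2$, and the expected energy under (1) tends to

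$$\tfrac12+\tfrac1{10}\mathbb E(\zeta^2-4)^2=\tfrac85 .$$

The prior KL tends to $\mathbb E[u^2\log u^2]$ with $u=(2+\zeta)/\sqrt5$. The log-Sobolev inequality bounds this by $2/5$. Equality holds only for multiples of exponentials of linear functions (Carlen, 1991), so the bound is strict. The limiting posterior KL is below $2/5+8/5-1-\log2=1-\log2$.

## C SUM-OF-SQUARES CLOSURE AT POLYNOMIAL RANK

### C.1 A LOW-DEGREE SQUARE ROOT

Let $\mathcal O_t$ be the Ornstein–Uhlenbeck semigroup, which multiplies Hermite degree $j$ by $e^{-jt}$. Let $\Pi_{\le n}$ and $\Pi_{>n}$ be the projections by Hermite degree.

**Lemma 7 (Square root after smoothing).** *Let $q_N\ge0$ be uniformly integrable under $U_N$ and have PSD rank at most $L_N$, where $\log L_N=O(\log N)$. Put $n=\lceil\log^3N\rceil$. There are $t_N\to0$ and vector-valued polynomials*

$$\Phi_N=\sum_{j\le L_N}\lambda_j\,u_j(x_1)\otimes u'_j(x_2),\qquad\sum_j\lambda_j^2=\|\Phi_N\|^2=O(1),$$

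*with $u_j,u_j'$ of unit norm and degree at most $n$, such that $\mathbb E\big||\Phi_N|^2-\mathcal O_{t_N}q_N\big|\to0$.*

*Proof. Regularization.* Write $q_N=\operatorname{tr}(S_1S_2)$. The mass of $q_N$ is bounded, so each of its two marginal densities exceeds $N$ with prior probability $O(1/N)$. Set $S_i$ to zero on that event. Also set it to zero where its norm exceeds a threshold, chosen so that this has prior probability at most $1/N$. By uniform integrability, $q_N$ changes by $o(1)$ in $L^1$. Next add to both matrices a positive multiple of the identity, small enough to change $q_N$ by at most $1/N$ pointwise.

Since $\mathcal O_t$ contracts $L^1$, it suffices to treat the modified function. At each width its matrices are bounded and uniformly positive definite. Its marginal densities are at most $2N$, and its mass $\mu$ is $O(1)$.

*Choosing the noise level.* Put $\bar S_i=\mathbb ES_i$ and

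$$\rho_t=\bar S_2^{1/2}(\mathcal O_tS_1)\bar S_2^{1/2},\qquad\mathcal H(t)=\mathbb E\operatorname{tr}(\rho_t\log\rho_t).$$

The trace of $\rho_t$ is the smoothed marginal density of $x_1$. Its pointwise bound and Jensen's inequality give $\mu\log(\mu/L_N)\le\mathcal H(t)\le\mu\log(2N)$. Thus $\mathcal H$ stays in an interval of length $O(\log N)$.

For positive definite $\rho,\rho'$,

$$\operatorname{tr}\{\rho\log\rho-\rho\log\rho'-\rho+\rho'\}\ge\|\rho^{1/2}-\rho'^{1/2}\|_F^2 .$$

To see this, expand in the two eigenbases. Both sides become sums over pairs of eigenvalues with the same nonnegative weights, and $x\log(x/x')-x+x'\ge(\sqrt x-\sqrt{x'})^2$.

Let $(x,x')$ be a stationary Ornstein–Uhlenbeck pair at lag $1/n$, so that $\mathbb E[\rho_t(x)\mid x']=\rho_{t+1/n}(x')$. The matrix inequality and the least-squares property of conditional expectation give

$$\begin{aligned}\mathcal H(t)-\mathcal H(t+1/n)&\ge\mathbb E\|\rho_t(x)^{1/2}-\rho_{t+1/n}(x')^{1/2}\|_F^2\\&\ge\|\rho_t^{1/2}\|^2-\|\mathcal O_{1/n}\rho_t^{1/2}\|^2\ \ge\ (1-e^{-2})\|\Pi_{>n}\rho_t^{1/2}\|^2 .\end{aligned}$$

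The same holds for $\rho'_t=\bar S_1^{1/2}(\mathcal O_tS_2)\bar S_1^{1/2}$. Sum both inequalities over $t=j/n$ with $0\le j<\lceil\log^2N\rceil$. The left sides telescope. At one of these times, $t=O(1/\log N)$, we therefore have

$$\|\Pi_{>n}\rho_t^{1/2}\|^2+\|\Pi_{>n}\rho_t'^{1/2}\|^2=O(1/\log N). \tag{15}$$

*Forming the square root.* Set $\Psi_1=\rho_t^{1/2}\bar S_2^{-1/2}$ and $\Psi_2=\rho_t'^{1/2}\bar S_1^{-1/2}$. Then $\Psi_i^*\Psi_i=\mathcal O_tS_i$, so $\Psi=\Psi_1\Psi_2^*$ has squared Frobenius norm $\mathcal O_tq_N$ pointwise.

Because $\mathbb E\Psi_2^*\Psi_2=\bar S_2$, the part of $\Psi$ with degree above $n$ in $x_1$ has squared norm

$$\|(\Pi_{>n}\Psi_1)\bar S_2^{1/2}\|^2=\|\Pi_{>n}\rho_t^{1/2}\|^2 .$$

The corresponding identity holds in $x_2$. By (15), $\Phi_N=(\Pi_{\le n}\Psi_1)(\Pi_{\le n}\Psi_2)^*$ satisfies $\|\Phi_N-\Psi\|\to0$. Cauchy–Schwarz gives the claimed $L^1$ convergence. Finally, $\Phi_N$ is a sum of $L_N$ tensor products, one for each column, and its singular value decomposition has the stated form. □

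### C.2 THE LIMITING DENSITY

Let $X_1,\dots,X_r$ be fixed finite real combinations of output modes with orthonormal coefficient vectors. Suppose $X_l$ combines only modes of one order $v_l\ge1$. Let $D_l$ be the same combination of lowering operators. By linearity (9) holds for this system, and hence so does (10).

Let $\boldsymbol\chi$ be the finite vector of Hermite polynomials $\chi_\beta$ on $\mathbb R^r$ with $v\cdot\beta\le k$. The cone

$$\mathcal K_k=\{\boldsymbol\chi^TM\boldsymbol\chi:M\succeq0\}$$

consists of the sums of squares of polynomials of order at most $k$. The Gaussian integral of $\boldsymbol\chi^TM\boldsymbol\chi$ is $\operatorname{tr}M$. PSD matrices of bounded trace form a compact set, so the measures with Gaussian density in $\mathcal K_k$ form a weakly closed set.

**Lemma 8 (Closure).** *Under the hypotheses of Lemma 7, suppose $L_N\le N^{k+1-c}$. Every subsequential weak limit of the image of $q_NU_N$ under $X=(X_1,\dots,X_r)$ has Gaussian density in $\mathcal K_k$.*

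*Proof.* The modes have bounded degree and norm, and $t_N\to0$. For bounded Lipschitz $f$, the bounded function $\mathcal O_{t_N}[f(X)]-f(X)$ therefore tends to zero in $L^2$. Its integral against $q_N$ vanishes by uniform integrability. Since $\mathcal O_t$ is self-adjoint, Lemma 7 lets us replace $q_N$ by $|\Phi_N|^2$.

*High orders vanish.* Fix a multi-index $\beta$. The operator $D^\beta$ is a fixed finite combination of products of lowering operators with total order $v\cdot\beta$. Write one such product as $\sum\Omega_{IJ}\partial_I\partial_J$, with $I$ in the odd layers and $J$ in the even layers. Its matrix is a tensor product of the matrices in (8), so $\|\Omega\|_{\rm op}=O(N^{-v\cdot\beta/2})$. Moreover,

$$\Big\|\sum_{I,J}\Omega_{IJ}\,\partial_Iu\otimes\partial_Ju'\Big\|\le\|\Omega\|_{\rm op}\Big(\sum_I\|\partial_Iu\|^2\Big)^{1/2}\Big(\sum_J\|\partial_Ju'\|^2\Big)^{1/2}.$$

Apply this to each term of $\Phi_N$, and use (6) and $\sum_j|\lambda_j|\le\sqrt{L_N}\|\Phi_N\|$. We obtain

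$$\|D^\beta\Phi_N\|\le(\log N)^{O(1)}\sqrt{L_N/N^{v\cdot\beta}} . \tag{16}$$

Thus $D^\beta\Phi_N\approx0$ whenever $v\cdot\beta>k$.

*The remaining orders give a polynomial.* Let $\mathcal V_j$ be the moderate sequences $\Phi$ with $D^\beta\Phi\approx0$ for every $\beta$ such that $v\cdot\beta>j$. For $\Phi\in\mathcal V_j$ and $v\cdot\beta=j$, put $\Phi_\beta=D^\beta\Phi/\sqrt{\beta!}$. Then $D_l\Phi_\beta\approx0$ for all $l$. We claim that

$$\Phi-\sum_{v\cdot\beta=j}\frac{(D^*)^\beta\Phi_\beta}{\sqrt{\beta!}}\in\mathcal V_{j-1}.$$

Indeed, by (9), $D^\gamma(D^*)^\beta\Phi_\beta\approx0$ unless $\gamma\le\beta$. If also $v\cdot\gamma\ge j$, positivity of the $v_l$ forces $\gamma=\beta$. In that case $D^\beta(D^*)^\beta\Phi_\beta/\sqrt{\beta!}\approx D^\beta\Phi$, which proves the claim.

Every member of $\mathcal V_{-1}$ is $\approx0$. Descending from $j=k$ and using (10) gives

$$\Phi_N\approx\sum_{v\cdot\beta\le k}\chi_\beta(X)\Phi_\beta,\qquad D_l\Phi_\beta\approx0 .$$

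For each polynomial $f$, expand $f\chi_\gamma$ in Hermite polynomials and use (10) again:

$$\mathbb E[|\Phi_N|^2f(X)]\approx\sum_{\beta,\gamma}\langle\Phi_\beta,\Phi_\gamma\rangle\,\mathbb E_{\mathcal N(0,I_r)}[\chi_\beta\chi_\gamma f].$$

Taking $f=1$ bounds the trace of the Gram matrix $(\langle\Phi_\beta,\Phi_\gamma\rangle)$. Along a further subsequence, its real part converges to some $M\succeq0$. All moments then converge to those of $(\boldsymbol\chi^TM\boldsymbol\chi)\,\mathcal N(0,I_r)$. This measure has exponential moments, so it is the weak limit. □

### C.3 PROOF OF THEOREM 1(b)

First we check that (3) has PSD rank at most $L$. Write $f_j=f_{j1}(x_1)f_{j2}(x_2)$, and take $(S_1)_{jj'}=M_{jj'}f_{j1}\overline{f_{j'1}}$ and $(S_2)_{jj'}=\overline{f_{j2}}f_{j'2}$. Both matrices are PSD, and the trace of their product is (3). The last assertion of the theorem therefore follows from (a) and (b).

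**Passing to the limit.** Take a subsequence that attains the liminf in (b), which we may assume finite. By (2), the prior KL is bounded, so $q_N=dQ_N/dU_N$ is uniformly integrable. Along a further subsequence, the law of $(X_\tau)_\tau$ under $Q_N$ converges in the countable product space to some $\nu$. Data processing and joint lower semicontinuity give

$$D_{\rm KL}(\nu\|\mathcal L(\zeta))\le\liminf_N D_{\rm KL}(Q_N\|U_N).$$

In particular, $\nu$ is absolutely continuous, and the series (13) converge in $\nu$-probability.

Uniform integrability makes the truncation errors of Lemma 6 small in $Q_N$-probability as well. Hence the law of $F_N(H)$ under $Q_N$ converges to the law of $\Gamma$ under $\nu$. Since $V$ is continuous and nonnegative, $\mathbb E_\nu V(\Gamma)\le\liminf_N\mathbb E_{Q_N}V(F_N(H))$. Let $q$ be the Gaussian density of $(Y_v)_{v\ge0}$ under $\nu$. One more use of data processing gives

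$$\liminf_ND_{\rm KL}(Q_N\|P_N)\ge\mathbb E[q\log(q/p)]. \tag{17}$$

**Identifying $q$.** Fix $j\ge k$ and a continuous $g:\mathbb R\to[0,1]$. The mode $X_0$ depends on one layer only, so $g(X_0)q_N$ satisfies the same rank bound as $q_N$. Approximate the coefficient vectors of the coordinates of $Y_1,\dots,Y_j$ by finitely supported orthonormal vectors within the same orders. Lemma 8 applies to each approximation. The approximations converge in $\nu$-probability, so weak closedness gives

$$\mathbb E[g(Y_0)q\mid Y_1,\dots,Y_j]\in\mathcal K_k .$$

By bounded convergence, this also holds when $g$ is the indicator of an interval.

View $\mathbb E[q\mid Y_0,\dots,Y_j]$ as an integrable $L^1$-valued function of $Y_0$. Lebesgue differentiation shows that almost all its values lie in $\mathcal K_k$. Members of this cone do not involve $Y_{k+1},\dots,Y_j$. Letting $j\to\infty$, martingale convergence shows that $q$ depends only on $Y_0,\dots,Y_k$ and that

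$$q=\boldsymbol\chi(Y_1,\dots,Y_k)^TM(Y_0)\,\boldsymbol\chi(Y_1,\dots,Y_k),\qquad M(Y_0)\succeq0 .$$

The matrix can be chosen measurably, for instance with least Frobenius norm.

**Comparison with $\delta_k$.** Restrict $q$ to the event $\operatorname{tr}M(Y_0)\le R$. As $R\to\infty$, its objective converges by dominated convergence. For bounded $M$, approximate the entries of $M^{1/2}$ in $L^4$ by polynomials in $Y_0$. Since $Y_0$ is independent of $\boldsymbol\chi$ and has order zero, this approximates $|M^{1/2}\boldsymbol\chi|^2$ in $L^2$ by sums of squares of polynomials of order at most $k$. By continuity of the objective, the right side of (17) is at least $\delta_k$. □

## D THE HEIGHTS OF THE STEPS

### D.1 PROOF OF THEOREM 2

The sets $\mathcal C_k$ increase with $k$. The bounded function $\sqrt p$ is an $L^4$ limit of polynomials in finitely many $Y_v$, so $\delta_k\downarrow0$.

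Theorem 1(a) gives $L_{\min}=O(N^{k(\epsilon)})$. If $k(\epsilon)\ge1$ and $\epsilon$ differs from every $\delta_j$, then $\delta_{k(\epsilon)-1}>\epsilon$. Theorem 1(b) gives $L_{\min}>N^{k(\epsilon)-c}$ for every $c>0$ and all large $N$. This proves the exponent.

Suppose $\delta_k=0$. By Pinsker's inequality, $p$ is an $L^1$ limit of members of $\mathcal C_k$. Along a subsequence, the convergence holds conditionally on almost every value of $Y_0$. Given $Y_0$, these members lie in one finite-dimensional space of polynomials, so $p$ is a polynomial in the remaining variables. It is bounded and hence constant in them, which makes the likelihood degenerate. The last assertion now follows from Theorem 1 and monotonicity in $L$. □

### D.2 AN UPPER BOUND FOR REGRESSION

Whiten the outputs so that $\Sigma=I$; this changes traces of PSD matrices by bounded factors. Abbreviate $K=K_{HH}$, and put $K_{>x}=\sum_{v>x}K^{(v)}_{HH}$ and $K_{\le x}=K-K_{>x}$. Write $K=BB^T$ with $B$ of full column rank. Then $\Gamma=B\Xi$, where

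$$\Xi=\sum_vJ_vY_v,\qquad J_v=B^\dagger B_v,\qquad\sum_vJ_vJ_v^T=I .$$

The function $u=\sqrt p$ is a multiple of a nondegenerate Gaussian density in $\Xi$. For small $t>0$, it is the image under $\mathcal O_t$ of a narrower function of the same kind. Its degree-$n$ Hermite components therefore satisfy $\|u_n\|^2\le C\lambda^n$ for some $\lambda<1$.

Let $\tilde u$ be the projection of $u$ onto the Hermite polynomials in $(Y_v)$ whose degree and order are both at most $k$, and put $w=\tilde u-u$. The coefficient tensor of $u_n$ in these variables is obtained by applying the isometry $(J_v^T)_v$ to each of its $n$ slots. If the total order exceeds $k$, some slot has order above $k/n$. Restricting one slot to those orders multiplies the squared norm by at most $\|\sum_{v>k/n}J_vJ_v^T\|_{\rm op}\le C\operatorname{tr}K_{>k/n}$. Hence

$$\mathcal E:=\|w\|^2+\|\nabla w\|^2\le C\sum_{n=1}^kn^2\lambda^n\operatorname{tr}K_{>k/n}+C\sum_{n>k}n\lambda^n. \tag{18}$$

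For real $x$,

$$(1+x)^2\log(1+x)^2-(1+x)^2+1\le Cx^2(1+\log_+x^2).$$

Apply this with $x=w/u$, and use $u^{-2}\le e^V$:

$$\tilde u^2\log(\tilde u^2/p)-\tilde u^2+p\le Cw^2(1+V+\log_+w^2). \tag{19}$$

We bound the expectation of the right side by $C\mathcal E$. Since $\|w\|\le1$ and $x\log_+x\le x\log x+1$, the log-Sobolev inequality gives $\mathbb E[w^2\log_+w^2]\le2\mathcal E$. Multiplication by a coordinate of $\Xi$ is a directional derivative plus its adjoint, so $\mathbb E[w^2V]\le C\mathcal E$.

Put $\mu=\|\tilde u\|^2=1-\|w\|^2$, so that $\tilde u^2/\mu\in\mathcal C_k$. Because $\log\mu\ge1-1/\mu$, its KL to $p$ is at most $1/\mu$ times the expectation of the left side of (19). For large $k$,

$$\delta_k\le C\mathcal E. \tag{20}$$

### D.3 PROOF OF THEOREM 4(a)

With one hidden layer, $K_{>x}=0$ for $x\ge1$. Equations (18) and (20) give $\delta_k\le e^{-ck}$ for large $k$.

For the lower bound, take one coordinate of $Y_1$. Let $p_1$ and $q_1$ be its Gaussian densities under $p$ and under $q\in\mathcal C_k$. This coordinate is correlated with $\Gamma$, so its posterior variance is below one. Thus $p_1(x)=c_0e^{-\beta(x-x_0)^2}$ for some $\beta>0$ and $x_0$. The density $q_1$ is a sum of squares of polynomials of degree at most $k$, so hypercontractivity gives $\|q_1\|\le3^k$.

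Change the reference measure to $\mathcal N(x_0,1/2)$. Its density relative to $\mathcal N(0,1)$ is bounded, so norms increase by at most a constant factor. In the standardized coordinate, $p_1=c_0e^{-\beta x^2/2}$. For $n=2k+2$, the polynomial $q_1$ is orthogonal to $\chi_n$, and therefore

$$|\langle p_1-q_1,\chi_n\rangle|=\frac{c_0}{\sqrt{1+\beta}}\Big(\frac\beta{1+\beta}\Big)^{n/2}\frac{(n-1)!!}{\sqrt{n!}}\ge e^{-Ck}\qquad(k\ge1).$$

By Hölder's inequality and hypercontractivity, the left side is at most $3^{n/2}\|p_1-q_1\|_1^{1/2}\|p_1-q_1\|_2^{1/2}$. Hence $\|p_1-q_1\|_1\ge e^{-C'k}$ under either reference measure. Pinsker's inequality and data processing give $\delta_k\ge e^{-C''k}$. □

### D.4 PROOF OF THEOREM 4(b)

**The variance above order $x$.** Fix $h\ne0$. By Lemma 6, $g_m(t)=\Lambda^m_t(h,h)/\Lambda^m_1(h,h)$ is the generating function of a random nonnegative integer $\omega_m$, with $\omega_1=0$. The ReLU kernel formula (Cho & Saul, 2009) turns (4) into

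$$g_{m+1}(t)=f(0)+t\{f(g_m(t))-f(0)\},\qquad f(x)=\frac{\sqrt{1-x^2}+(\pi-\arccos x)x}{\pi}.$$

Here $f(0)=1/\pi$, $f'(0)=1/2$ and $f''(x)=1/(\pi\sqrt{1-x^2})$. The coefficient of $x^{2j}$ is therefore $\Theta(j^{-5/2})$, and the odd coefficients beyond the first vanish. Thus $f$ generates a random integer $n$ with finite mean and $\Pr(n>x)=\Theta(x^{-3/2})$. The recursion says that

$$\omega_{m+1}\overset{d}{=}\mathbf 1_{n>0}+\sum_{i=1}^n\omega_m^{(i)},$$

where the $\omega_m^{(i)}$ are copies of $\omega_m$, independent of each other and of $n$.

For $m\ge2$, $\Pr(\omega_m\ge1)=1-1/\pi>1/2$. Hence $\Pr(\omega_{m+1}>x)\ge\frac12\Pr(n>2x)$.

Conversely, suppose $\Pr(\omega_m>x)=O(x^{-3/2})$. Condition on a value of $n$ with $n\,\mathbb E\omega_m\le x/2$. Truncation at $x$ and Chebyshev's inequality give

$$\Pr\Big(\sum_{i\le n}\omega_m^{(i)}>x\Big)\le n\Pr(\omega_m>x)+\frac{4n}{x^2}\mathbb E[\omega_m^2;\,\omega_m\le x]\le Cnx^{-3/2}.$$

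The other values of $n$ have probability $O(x^{-3/2})$. Averaging over $n$ proves the same tail bound for $\omega_{m+1}$. Summing over the nonzero observed inputs gives, for $\ell\ge2$ and $x\ge1$,

$$\operatorname{tr}K_{>x}=\Theta(x^{-3/2}). \tag{21}$$

Equations (18), (20) and (21) give $\delta_k=O(k^{-3/2})$.

**The matching lower bound.** Put $\Gamma_{\le k}=\sum_{v\le k}B_vY_v$. Under $q\in\mathcal C_k$, the rest of $\Gamma$ is independent of $\Gamma_{\le k}$ and has its prior law. The Gibbs variational principle gives

$$\mathbb E[q\log(q/p)]\ge\tfrac12\operatorname{tr}K_{>k}-\log\mathbb Ee^{-V(\Gamma_{\le k})}+\log\mathbb Ee^{-V(\Gamma)}.$$

For a centered Gaussian with covariance $K'$,

$$-2\log\mathbb Ee^{-V}=y^T(I+K')^{-1}y+\log\det(I+K').$$

The two quadratic terms have a nonnegative difference, since $K_{\le k}\preceq K$. Concavity of $\log\det$ then gives

$$\delta_k\ge\tfrac12\operatorname{tr}\big[\{I-(I+K_{\le k})^{-1}\}K_{>k}\big].$$

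For large $k$ we have $K_{\le k}\succeq K/2$, and the range of $K_{>k}$ lies in that of $K$. The right side is thus at least a fixed positive multiple of $\operatorname{tr}K_{>k}$. Equation (21) completes the proof. □
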